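# POLYNOMIAL IDENTITIES FOR MARGINAL INDEPENDENCIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every valid inference among marginal independence statements is proved by a polynomial identity of total degree four, built from the 2×2 minors of the premises. Degree three does not always suffice, and deciding when it does is PSPACE-complete. For fixed $k\ge4$ and a conclusion on $n$ variables, a shortest identity of degree $k$ in Möbius coordinates has $2^{(1+o(1))((k-2)!\,n)^{1/(k-2)}}$ terms in the worst case. The lower bound comes from the Tower of Hanoi with $k$ pegs.

## 1. INTRODUCTION

The axioms of Symmetry, Decomposition and Mixing are sound and complete for implication among marginal independence statements [GPP]. Paz [P] decided membership in the closure under these axioms by splitting the target statement along a binary tree. He observed that the tree yields a derivation whose length is linear in the number $n$ of variables of the target.

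A statement is also a system of quadratic equations in probabilities. In the Möbius coordinates of Drton and Richardson [DR] these equations are binomials, and the resulting models are studied in [BPS] and [PS]. A derivation can be turned into an identity that writes the equation of the target as a combination of the equations of the premises. Each use of Mixing multiplies equations by a further probability, and the direct translation of Paz's tree has degree up to $n$. It is also known that the full ideal of a marginal independence model can need generators of arbitrarily high degree [BPS].

This suggests asking what degree an inference really needs, and how long its identity becomes when the degree is kept low. We know of no earlier treatment of either question, and we answer both.

- Degree four always suffices, and four is best possible (Theorem 4).
- For every $k\ge4$ we determine the worst-case size of an identity of degree $k$ in Möbius coordinates, up to a constant factor in the exponent. For fixed $k$ we determine that factor too. The worst-case size is polynomial exactly when $k=\Omega(\log n)$ (Theorem 8 and Corollary 10).
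- The existence of an identity is decidable in polynomial time for degree two and for every degree from four on. For degree three it is PSPACE-complete (Theorem 11).

The proofs read an identity as a sequence of moves in a game. Reading binomial ideal membership in this way is standard [MM], [DS]. A similar correspondence, with reversible pebbling, gives size-degree trade-offs for Nullstellensatz refutations in [RMNR]. The facts we use about the ordinary Tower of Hanoi are due to Frame and Stewart [FS], Szegedy [S], and Chen and Shen [CS].

## 2. THE PROBLEM

A *statement* is a pair $(x,y)$ of disjoint subsets of a finite set $V$ of variables. Juxtaposition denotes union. We are given a set $\Sigma$ of statements, the *premises*, and a target $T=(u,v)$ with $u,v$ nonempty. We write $\mathbf{cl}(\Sigma)$ for the closure of $\Sigma$ and the trivial statements $(x,\emptyset)$ under

1. $(x,y)\to(y,x)$ (Symmetry)
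2. $(x,yz)\to(x,y)$ (Decomposition)
3. $(x,y)\ \&\ (xy,z)\to(x,yz)$ (Mixing)

Attach to each variable an event determined by that variable. Let $q_S$ be the probability that all the events attached to $S\subseteq V$ occur, so $q_\emptyset=1$. For binary variables these are the Möbius coordinates of the distribution. If $(x,y)$ holds, then all its *minors*

$$q_{ab}\,q_{a'b'}-q_{ab'}\,q_{a'b}\qquad(a,a'\subseteq x,\ \ b,b'\subseteq y)$$

vanish. For binary variables the converse is also true.

Now regard the $q_S$ with $S\neq\emptyset$ as indeterminates. An *identity for $T$* is an equation of polynomials

$$q_{uv}-q_uq_v=\sum_{i=1}^{N}c_i\,m_i\,M_i ,$$

where $c_i$ is a real number, $m_i$ is a monomial and $M_i$ is a minor of a premise. Its *size* is $N$. It has *degree $k$* if every $m_i$ has degree at most $k-2$. Since the events were arbitrary, an identity proves that $\Sigma$ implies $T$ for all random variables.

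For example, the inference from $(1,2)$ and $(12,3)$ to $(1,23)$ has this identity of degree three and size three:

$$q_{123}-q_1q_{23}=(q_{123}-q_{12}q_3)+q_3(q_{12}-q_1q_2)-q_1(q_{23}-q_2q_3).$$

The problem is to determine, for each $k$, which targets have an identity of degree $k$, and what size is needed.

### Some Notations and Definitions

— $n=|uv|$. Logarithms are to base 2.

— A *tree for $T$* is a binary tree of nonempty sets with root $uv$. Each inner node $W$ has a premise $(x,y)$ with $W\subseteq xy$, and its children are $W\cap x$ and $W\cap y$. Each leaf is contained in $u$ or in $v$.

— An *obstruction* is a set $C\subseteq uv$ that meets both $u$ and $v$, such that every premise $(x,y)$ with $C\subseteq xy$ has $C\subseteq x$ or $C\subseteq y$.

— $H_k(n)$ is the least number of moves that transfer a tower of $n$ discs to another peg in the Tower of Hanoi with $k$ pegs. Discs are numbered from the smallest. A disc may move between two pegs when neither holds a smaller disc.

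We use Paz's result [P, Theorem 7] in the following form. If $T\in\mathbf{cl}(\Sigma)$, his polynomial-time algorithm constructs a tree for $T$. Otherwise it stops at an obstruction.

## 3. THE IDENTITIES OF DEGREE FOUR

**The game with $k$ pegs.** A *position* is a list of $k$ subsets of $V$, called *piles*, one on each peg. Its monomial is the product of $q_S$ over its piles $S$. A *move* by a premise $(x,y)$ selects two pegs whose piles are contained in $xy$ and exchanges their $x$-parts.

Positions that differ by a renaming of the pegs have the same monomial and are regarded as equal. Exchanging the $y$-parts has the same effect up to renaming, so either exchange may be used. Every move is reversible.

The *game for $T$* is to pass from $(uv,\emptyset,\dots,\emptyset)$ to $(u,v,\emptyset,\dots,\emptyset)$. In this game the piles always partition $uv$.

**Lemma 1:** Let $m\ne m'$ be the monomials of two positions. The least number of terms $c_im_iM_i$, with $\deg m_i\le k-2$, that sum to $m-m'$ equals the least number of moves between the two positions. If one of these numbers does not exist, neither does the other.

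**Proof:** A move changes the monomial by a minor of its premise times the monomial of the other $k-2$ piles. Summing over a sequence of moves gives an expression for $m-m'$.

Conversely, each product $m_iM_i$ is the difference of the monomials of two positions one move apart. Join these two monomials by an edge. Let $K$ be the component of $m$ in the resulting graph. In each term, the coefficients of the monomials in $K$ sum to zero. The same must hold for $m-m'$, so $m'\in K$. A shortest path from $m$ to $m'$ uses each edge at most once. □

**Lemma 2:** If $T\notin\mathbf{cl}(\Sigma)$, the game for $T$ cannot be won with any number of pegs.

**Proof:** Let $C$ be an obstruction. Initially it lies on one peg. A move by $(x,y)$ that involves this peg has $C\subseteq xy$, hence $C\subseteq x$ or $C\subseteq y$. So $C$ always remains on one peg. In the final position it would occupy two. □

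**Lemma 3:** Let $W$ be a node of a tree for $T$, and let $S,S'\subseteq W$. With four pegs, one can pass from $(S,S',\emptyset,\emptyset)$ to the position in which the $u$-parts of $S$ and $S'$ are exchanged.

**Proof:** We use induction from the leaves. At a leaf the two positions are equal up to renaming.

Let $W$ have children $L$ and $R$. All piles lie in $W$, so the premise of $W$ can exchange the $L$-parts of any two pegs. We can therefore match the four $L$-parts with the four $R$-parts in any way we like. Call this a *rematching*.

By induction there is a sequence of moves that performs the required exchange on $(S\cap L,S'\cap L,\emptyset,\emptyset)$. We play it in the presence of the $R$-parts, of which at most two are nonempty. Before each of its moves, rematch so that the two $L$-parts involved are paired with empty $R$-parts. The move is then legal and does not affect the $R$-parts.

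At the end, at most two $L$-parts are nonempty. We can thus play the sequence for $R$ in the same way. A last rematching gives the required position. □

**Theorem 4:** $T\in\mathbf{cl}(\Sigma)$ if and only if $T$ has an identity of degree four. In that case every minor of $T$ is also a combination of degree four of minors of the premises. Four cannot be replaced by three.

**Proof:** Lemmas 1 and 2 give the "if" part. Suppose $T\in\mathbf{cl}(\Sigma)$. Apply Lemma 3 at the root with $S=ab$ and $S'=a'b'$, where $a,a'\subseteq u$ and $b,b'\subseteq v$. By Lemma 1 this expresses every minor of $T$ in degree four. The polynomial $q_{uv}-q_uq_v$ is one of these minors.

For the last claim take

$$\Sigma=\{(12,34),\ (1,2),\ (3,4)\},\qquad T=(13,24).$$

This is the rule on which Paz's recursion rests [P, Lemma 3], so $T\in\mathbf{cl}(\Sigma)$. Play backwards from $(13,24,\emptyset)$ with three pegs. The elements 1 and 2 lie on different pegs, and so do 3 and 4. Moves by $(12,34)$ preserve this. A move by $(1,2)$ needs two pegs free of 3 and 4, so it is unavailable, and likewise for $(3,4)$. A single pile is never reached. □

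## 4. THE SIZE OF THE IDENTITIES

For $k\ge4$, let $N_k(n)$ be the largest size of a shortest identity of degree $k$, over all $\Sigma$ and all $T\in\mathbf{cl}(\Sigma)$ on $n$ variables. Put

$$t_k(n)=\min\Big\{t\ge0:\binom{t+k-2}{k-2}\ge n\Big\}.$$

We begin with the inference that gives the lower bound.

**Lemma 5:** Let $\Sigma=\{(\{i\},\{i+1,\dots,n\}):1\le i<n\}$ and $T=(\{1,\dots,n-1\},\{n\})$. For $k\ge3$, a shortest identity of degree $k$ for $T$ has size exactly $H_k(n-1)$.

**Proof:** Perform each move by the $i$-th premise as an exchange of $\{i\}$-parts. It is legal when the two pegs hold no element smaller than $i$, and it carries $i$ from one to the other if $i$ lies on either. The element $n$ never moves and never obstructs a move. The goal is to bring $1,\dots,n-1$ together on another peg. This is the Tower of Hanoi with $n-1$ discs, and Lemma 1 applies. □

We now show that no inference is much harder. Fix a tree for $T$ and keep the names of the pegs fixed.

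Let $uv=W_0\supset W_1\supset\dots\supset W_h=W$ be the path to a node $W$. The *side sets* of $W$ are $D_i=W_{i-1}\setminus W_i$ for $1\le i\le h$. A *shift* of $D_i$ exchanges the $D_i$-parts of two pegs. It is a legal move, by the premise of $W_{i-1}$, whenever these pegs hold no element of $D_1,\dots,D_{i-1}$. Shifts permute the parts of $D_i$ among the pegs and move nothing else.

Call a set *sorted* if its elements in $u$ lie on one peg and its elements in $v$ lie on a different peg. Either group may be empty. The following procedure is started with Sort$(uv)$.

**Sort$(W)$:**

1. If $W$ is a leaf, return.
2. Let $L,R$ be the children of $W$, with $|L|\ge|R|$. Call Sort$(L)$ and then Sort$(R)$.
3. Make $W$ sorted by at most two exchanges of the $R$-parts of two pegs. Before each exchange, use shifts to clear its two pegs of all side sets of $W$.

The cost lies in the clearing. A side set that has already been sorted can occupy two pegs, so it does not behave like a disc. To handle this we need a property of the Frame–Stewart solution.

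**Lemma 6:** Let $r\ge1$, $t\ge0$ and $p\le\binom{t+r}{r}$. With $r+2$ pegs, a tower of $p$ discs can be transferred to any given peg so that:

(i) each disc moves at most $2^t$ times;

(ii) whenever disc $d$ moves, there are three pegs, including the two involved, that hold no disc numbered $d-t-1$ or less.

**Proof:** If $t=0$, there is at most one disc. If $r=1$, then $p\le t+1$, the classical solution satisfies (i), and (ii) is vacuous.

Otherwise write $p=p_1+p_2$ with $p_1\le\binom{t-1+r}{r}$ and $p_2\le\binom{t+r-1}{r-1}$. Transfer the $p_1$ smallest discs to an intermediate peg, using the solution for $(t-1,r)$. Transfer the remaining discs on the other $r+1$ pegs, using the solution for $(t,r-1)$. Then put the first group on top of them.

Both properties follow by induction. For (ii), note that in the middle phase the first group lies outside all the pegs in use. □

**Lemma 7:** Let $k\ge4$ and $s=\lfloor\log n\rfloor$. Suppose that each side set of an inner node $W$ occupies at most two pegs, and that at most $s$ of them occupy two. Then any two pegs can be cleared of all side sets by fewer than $n^5\,2^{t_k(n)}$ shifts.

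**Proof:** Choose one nonempty part of each $D_i$ and call it *disc $i$*. If $D_i$ has a second part, call it *companion $i$*. We proceed in three steps.

*(a) Evacuation.* Suppose that three pegs $\alpha,\beta,\gamma$ hold none of the discs $1,\dots,j$. Consider the companions with index at most $j$ that lie on these pegs, and order them by index.

Any arrangement of at most $s$ Hanoi discs on three pegs can be gathered on a prescribed peg in at most $2^s-1$ moves. Gather these companions on $\gamma$ in this way. Each move of companion $i$ is a legal shift of $D_i$, because its two pegs hold no disc or companion of smaller index. It moves only the companion, because disc $i$ lies elsewhere.

*(b) Transfer.* Put $r=k-2\ge2$, $\tau=t_k(n)$ and $t=\tau+2s$. Then

$$\binom{t+r}{r}-\binom{\tau+r}{r}=\sum_{i=\tau+1}^{t}\binom{i+r-1}{r-1}\ \ge\sum_{i=\tau+1}^{\tau+2s}(i+1)\ \ge\ st .$$

Suppose that discs $1,\dots,j$ lie on one peg and are to be moved to another. In their ordering, insert $t$ imaginary discs immediately after each disc that has a companion. There are now at most $n+st\le\binom{t+r}{r}$ discs. Follow the solution of Lemma 6, omitting the moves of imaginary discs.

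Suppose that this solution calls for moving the real disc $d$ from $\alpha$ to $\beta$. Let $i<d$ be the last real disc before $d$ that has a companion, if there is one. In the padded ordering it precedes $d$ by at least $t+1$ places. By (ii), there is a third peg $\gamma$ such that $\alpha,\beta,\gamma$ hold none of the discs $1,\dots,i$. Evacuate the companions with index at most $i$ from $\alpha$ and $\beta$ by (a).

Now $\alpha$ and $\beta$ hold no element of $D_1,\dots,D_{d-1}$, so we may shift $D_d$. This carries disc $d$ to $\beta$. It may also carry companion $d$ to $\alpha$, which does no harm.

Each real move costs at most $2^s$ shifts. The transfer therefore costs at most $j\,2^{t+s}$ shifts, all of them of $D_1,\dots,D_j$.

*(c) Clearing.* Let $\alpha,\beta$ be the pegs to be cleared. For $j=1,\dots,h-1$, transfer discs $1,\dots,j$ to the peg of disc $j+1$. Then transfer all $h$ discs to a peg $\delta\notin\{\alpha,\beta\}$. Since $k\ge4$, there is a peg $\gamma\notin\{\alpha,\beta,\delta\}$. Evacuate the companions from $\alpha$ and $\beta$ to $\gamma$.

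As $h\le n-2$, the total number of shifts is at most

$$h^2\,2^{t+s}+2^s-1<n^2\,2^{\tau+3s}\le n^5\,2^\tau .\qquad\square$$

**Theorem 8:** For all $k\ge4$ and $n\ge2$,

$$H_k(n-1)\ \le\ N_k(n)\ \le\ 2n^6\,2^{t_k(n)} .$$

**Proof:** The lower bound is Lemma 5. For the upper bound, we claim that Sort$(W)$ works whenever it is called under these conditions:

- $W$ lies on one peg.
- $D_i$ lies on one peg if $W_i$ is the first child visited in Step 2, and on at most two pegs otherwise.

By "works" we mean that it ends with $W$ sorted, having changed each side set only by permuting its parts among the pegs.

We use induction from the leaves. A leaf on one peg is already sorted. At an inner node, the conditions hold for the call Sort$(L)$, whose additional side set is $R$. Afterwards $R$ still lies on one peg and $L$ is sorted, so the conditions hold for Sort$(R)$. After that call both children are sorted.

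Two transpositions suffice to map any ordered pair of distinct pegs to any other. Hence two exchanges of $R$-parts make $W$ sorted. Each is legal once its pegs hold only elements of $W$.

A second child has at most half the elements of its parent, so a path contains at most $\lfloor\log n\rfloor$ second children. Lemma 7 therefore performs the clearing, and it moves no element of $W$. This proves the claim.

There are at most $n-1$ inner nodes, with at most two exchanges at each. An exchange together with its clearing takes at most $n^5\,2^{t_k(n)}$ moves. Now apply Lemma 1. □

To compare the two bounds when $k$ grows with $n$, we need Szegedy's argument [S] in a form that is uniform in the number of pegs.

**Lemma 9:** Let $m,r\ge0$ and $f(m,r)=2\binom{2m+r}{r}$. Consider a sequence of Hanoi moves on $r+2$ pegs, starting from any arrangement. If at least $f(m,r)$ different discs move, the sequence has length at least $2^m$.

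**Proof:** The case $m=0$ is clear. The case $r=0$ is vacuous, since on two pegs only the smallest disc can move. For $m,r\ge1$, Pascal's rule applied twice gives

$$f(m,r)\ge f(m-1,r)+2f(m-1,r-1).$$

Among the discs that move, call the $f(m-1,r)$ smallest ones *small* and the others *large*. Cut the sequence as soon as $f(m-1,r-1)$ different large discs have moved. Each of the two pieces then moves at least that many different large discs.

If a piece moves all the small discs, it has length at least $2^{m-1}$ by induction. Otherwise some small disc rests on one peg throughout the piece. The moves of large discs then use only the other $r+1$ pegs, and induction gives the same bound. □

**Corollary 10:**

(a) For fixed $k\ge4$, $\ \log N_k(n)=(1+o(1))\,\big((k-2)!\,n\big)^{1/(k-2)}$.

(b) Uniformly for $k\ge4$ and $n\ge3$, $\ \log N_k(n)=\Theta(t_k(n)+\log n)$.

(c) For $k=k(n)\ge4$, $N_k(n)$ is polynomially bounded if and only if $k=\Omega(\log n)$.

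**Proof:** Write $r=k-2$ and $\tau=t_k(n)$.

(a) Since $\binom{t+r}{r}\ge t^r/r!$, we have $\tau\le\lceil(r!\,n)^{1/r}\rceil$. Chen and Shen [CS] proved that $\log H_k(n)=(1+o(1))(r!\,n)^{1/r}$ for fixed $k$. Apply Theorem 8.

(b) The upper bound is Theorem 8. For the lower bound, first note that $H_k(n-1)\ge2n-3\ge n$, since every disc but the largest moves at least twice. Next, if $\tau\ge2$, put $m=\lfloor(\tau-2)/4\rfloor$. By the minimality of $\tau$,

$$n-1\ge\binom{\tau-1+r}{r}\ge\binom{4m+1+r}{r}\ge2\binom{2m+r}{r}.$$

Lemma 9 gives $H_k(n-1)\ge2^m$.

(c) By (b), we must show that $\tau=O(\log n)$ exactly when $r=\Omega(\log n)$. Suppose $r\ge\varepsilon\log n$ and put $r'=\lceil\varepsilon\log n\rceil$. As $t_k(n)$ does not increase with $k$, we get $\tau\le\lceil r'n^{1/r'}\rceil=O(\log n)$.

Conversely, suppose $\tau\le c\log n$ and write $r=\delta\log n$. From $n\le\binom{\tau+r}{r}\le(e(\tau+r)/r)^r$ we get $\delta\log(e(c+\delta)/\delta)\ge1$. This keeps $\delta$ bounded away from zero. □

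## 5. THE COMPLEXITY OF DEGREES TWO AND THREE

By Theorem 4, Paz's algorithm decides whether an identity of degree $k$ exists for every $k\ge4$.

Degree two is also easy. With two pegs, only premises $(x,y)$ with $uv\subseteq xy$ can be used. Such a move adds $x\cap uv$, modulo 2, to the first pile. So an identity exists exactly when $u$ lies in the span over $GF(2)$ of $uv$ and these sets $x\cap uv$.

The remaining degree is different.

**Theorem 11:** Deciding from $\Sigma$ and $T$ whether $T$ has an identity of degree three is PSPACE-complete. This holds even for inputs with $T\in\mathbf{cl}(\Sigma)$.

**Proof:** A position of the game for $T$ takes linear space, so the problem is in PSPACE by Lemma 1 and Savitch's theorem.

For hardness we use a theorem of Hearn and Demaine [HD]. Take a graph of degree at most three with edge weights 1 and 2. Call an orientation *legal* if every vertex receives weight at least 2. Given a legal orientation and an edge $g$, it is PSPACE-complete to decide whether $g$ can be reversed by a sequence of single-edge reversals through legal orientations.

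Call the initial direction of each edge 0 and the other direction 1. A *rule* for an edge $e$ is an assignment $\rho$ of directions to its at most four adjacent edges, under which both ends of $e$ receive enough weight for either direction of $e$. In a legal orientation, $e$ can be reversed exactly when one of its rules is satisfied.

*Construction.* For each edge $e$ take a *block* of three variables $\{e,e^0,e^1\}$. Add one more block $\{\lambda,\mu\}$, the *lock*. Let $V$ be the union of the blocks. Let $u$ consist of $\lambda$ and all $e$ and $e^0$, and let $v$ consist of $\mu$ and all $e^1$.

For a variable $w$ and a set $z$ disjoint from its block, write $[z\to w]$ for the statement $(\{w\},V\setminus(z\cup\{w\}))$. The premises are:

1. $(B,V\setminus B)$ for every block $B$;
2. $[z_\rho\to e]$ for every edge $e$ and rule $\rho$ for $e$, where $z_\rho$ is the union of the pairs $\{f,f^{\rho(f)}\}$ over the edges $f$ adjacent to $e$;
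3. $[\{g,g^1\}\to\mu]$;
4. $[\{\lambda,\mu\}\to w]$ for every $w$ outside the lock.

Type 1 separates the blocks, type 4 splits the edge blocks into singletons, and type 3 splits the lock. Thus $T$ has a tree and no obstruction, so $T\in\mathbf{cl}(\Sigma)$.

With three pegs, moves of type 1 permute the parts of any block among the pegs at will. A move by $[z\to w]$ requires $z$ to lie on one peg, and it can only carry $w$ between the other two.

Consequently, if the part of $z$ in each block lies on a single peg, then $w$ can be sent to any peg. We first bring $z$ to the remaining peg by moves of type 1, and then use $[z\to w]$.

We play backwards from $(u,v,\emptyset)$ and show that a single pile can be reached exactly when $g$ can be reversed.

*Suppose that $g$ can be reversed.* Represent direction $i$ of $e$ by placing $e$ on the peg of $e^i$. Initially all directions are 0. Imitate the reversals using type 2. Once $g$ lies with $g^1$, use type 3 to put $\mu$ with $\lambda$. Type 4 then lets us gather all other variables on one peg, and type 1 brings the lock there.

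*Suppose that a single pile is reached.* Consider the play up to the first move that puts $\lambda$ and $\mu$ on the same peg. Type 4 is unavailable during this time, so $e^0$ and $e^1$ remain on different pegs for every $e$.

Define the current direction of $e$ as the index $i$ for which $e$ most recently shared a peg with $e^i$. It can change only in a move by some $[z_\rho\to e]$. At that moment every adjacent edge $f$ lies with $f^{\rho(f)}$, so the rule $\rho$ is satisfied. Every change of direction is therefore a legal reversal.

The move that unites $\lambda$ and $\mu$ must be of type 3. At that moment $g$ has direction 1. □

## 6. REMARKS

1. For $k\ge\max(n,4)$ we have $N_k(n)=2n-3$. Split $uv$ into the leaves of its tree in at most $n-1$ moves. Then merge the leaves in $u$, and those in $v$, upwards along the tree in at most $n-2$ moves. Lemma 5 shows that this is optimal. It is the algebraic form of Paz's linear derivation.

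2. For the inference of Lemma 5, the shortest identity of degree three has $2^{n-1}-1$ terms. In degree four its size is exactly the Frame–Stewart number, by Bousch's theorem [B].

3. One may allow only the minors $q_{ab}-q_aq_b$ of the premises. Their moves split a pile or merge two piles. With two additional pegs, any move can be replaced by two splits and two merges. Degree six therefore suffices for this restricted form, and the lower bounds on size remain valid.

4. The proof of Lemma 3 works unchanged when piles are partial assignments of values. So degree four also suffices for the minors of the probability tables of variables with arbitrary finite domains.

5. The degree has a probabilistic meaning. Take a finite-valued random table with four exchangeable rows, not necessarily independent. Suppose that for each premise $(x,y)$, swapping the $x$-entries of rows 1 and 2 preserves the joint law of their $xy$-entries and all entries of the other rows. Then each move preserves the probability that the rows extend the piles. Hence, for $(u,v)\in\mathbf{cl}(\Sigma)$, swapping the $u$-entries of rows 1 and 2 preserves the law of their $uv$-entries.

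   With three rows this fails for the example of Theorem 4. Take entries $X_{ij}=\pm1$ whose density with respect to the uniform law is
   $$1+\tfrac1{36}\sum_\chi\prod_{j=1}^4X_{\chi(j),j},$$
   where $\chi$ runs over the maps $\{1,2,3,4\}\to\{1,2,3\}$ with $\chi(1)\ne\chi(2)$ and $\chi(3)\ne\chi(4)$. The swap for $(12,34)$ permutes the summands, and the marginals relevant to $(1,2)$ and $(3,4)$ are uniform. But $X_{11}X_{22}X_{13}X_{24}$ has mean $1/36$, while its image under the swap for $(13,24)$ has mean 0.

6. The lower bounds on size concern identities written out term by term in Möbius coordinates. We make no claim about other coordinates, or about proofs that may reuse intermediate results.

## References

[B] Bousch, T., "La quatrième tour de Hanoï," *Bulletin of the Belgian Mathematical Society Simon Stevin* 21 (2014), 895–912.

[BPS] Boege, T., S. Petrović & B. Sturmfels, "Marginal Independence Models," *Proceedings of ISSAC 2022*. arXiv:2112.10287.

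[CS] Chen, X., & J. Shen, "On the Frame–Stewart Conjecture about the Towers of Hanoi," *SIAM Journal on Computing* 33 (2004), 584–589.

[DR] Drton, M., & T. S. Richardson, "Binary Models for Marginal Independence," *Journal of the Royal Statistical Society B* 70 (2008), 287–309.

[DS] Diaconis, P., & B. Sturmfels, "Algebraic Algorithms for Sampling from Conditional Distributions," *Annals of Statistics* 26 (1998), 363–397.

[FS] Frame, J. S., and B. M. Stewart, solutions to Problem 3918, *American Mathematical Monthly* 48 (1941), 216–219.

[GPP] Geiger, D., A. Paz & J. Pearl, "Axioms and Algorithms for Inferences Involving Probabilistic Independence," *Information and Computation* 91 (1991), 128–141.

[HD] Hearn, R. A., & E. D. Demaine, "PSPACE-Completeness of Sliding-Block Puzzles and Other Problems through the Nondeterministic Constraint Logic Model of Computation," *Theoretical Computer Science* 343 (2005), 72–96.

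[MM] Mayr, E. W., & A. R. Meyer, "The Complexity of the Word Problems for Commutative Semigroups and Polynomial Ideals," *Advances in Mathematics* 46 (1982), 305–329.

[P] Paz, A., "Membership Algorithm for Marginal Independencies," UCLA Cognitive Systems Laboratory, *Technical Report CSD-880095 (R-117)*, 1988.

[PS] Ponce-Carrión, F., & S. Sullivant, "Marginal Independence and Partial Set Partitions," arXiv:2402.16292, 2024.

[RMNR] de Rezende, S. F., O. Meir, J. Nordström & R. Robere, "Nullstellensatz Size-Degree Trade-offs from Reversible Pebbling," *Computational Complexity* 30 (2021).

[S] Szegedy, M., "In How Many Steps the k Peg Version of the Towers of Hanoi Game Can Be Solved?" *Proceedings of STACS 1999*, LNCS 1563, 356–361.
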